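# Two-Sided Convergence Rate for TD(0) on Every Instance, with Linear Features in Any Dimension and I.I.D. Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider averaged TD(0) with a constant learning step $\alpha$, on-policy i.i.d. samples and linear features in a Hilbert space. Kobeissi and Berthier (2026) bounded its mean-square error (MSE) after $k$ iterations by $O(d/k)$ in dimension $d$, and showed that this is sharp on one example. We bound the MSE from both sides on every instance, using the risk $\mathcal R_k$ of an idealized ridge regression with penalty $1/(\alpha k)$. Let $\gamma$ be the discount factor and $L=\log\frac e{1-\gamma}$. For learning steps at most half their threshold, and up to absolute constants:

1. the MSE is always at least $L^{-2}\mathcal R_k$;
2. it is at most $L^2(1-\gamma)^{-2}$ times the sum of $\mathcal R_k$ and an explicit remainder;
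3. both factors are optimal, logarithms included.

For non-degenerate noise, this gives a necessary and sufficient condition for each rate $O(k^{-s})$, $0<s<1$. We also prove an explicit bound that strictly improves their main theorem and holds in infinite dimension.

## 1 INTRODUCTION

TD(0) (Sutton, 1988) is the basic method for estimating a value function from sampled transitions. With linear function approximation (LFA), its known $O(1/k)$ guarantees long depended on the smallest eigenvalue $\omega$ of the feature covariance. Kobeissi and Berthier (2026, Theorem 3.1) removed this dependence. Set

$$\alpha_0=\frac{2(1-\gamma)}{(1+\gamma)^2},\qquad \alpha_1=\frac2{1+\gamma},\qquad \nu=1-\frac{\alpha}{\alpha_1}.$$

For $\alpha<\alpha_0$, they proved that the MSE $\mathcal E_k$ of the averaged iterate satisfies

$$\sqrt{\mathcal E_k}\le \frac{|\theta_0-\theta^*|}{\sqrt{2\nu\alpha(1-\gamma)k}}+\frac{\sigma_0}{1-\gamma}\sqrt{\frac{d\,e\,(1+\epsilon_{k,\gamma})}{(1-\alpha/\alpha_0)k}},\tag{1}$$

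where $\theta^*$ is the TD fixed point, $\sigma_0$ is a noise level and $\epsilon_{k,\gamma}>0$ is explicit.

Inequality (1) is a worst-case statement. It is attained up to a factor $11$ on the MSE, asymptotically, by a chain that never moves and has isotropic features. On a given instance it may be far from the truth, because it charges the same variance to all $d$ directions, including those that the algorithm has not started to learn. It says nothing when $d=\infty$, which is the second open question of that paper.

We ask for the actual error of TD(0) on a given instance after $k$ steps. For least squares ($\gamma=0$), such questions are treated by diagonalizing the mean iteration. For TD(0), the mean iteration is not normal and mixes the eigenspaces of the covariance. We show that this mixing changes the error only by factors depending on $\gamma$, and we determine those factors.

**Contributions.**

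- Theorem 3.1 compares $\mathcal E_k$ with a ridge risk from both sides. The lower bound holds for every instance, every $k\ge2$ and every $\alpha<\alpha_1$. It needs only square-integrable noise.
- Proposition 3.2 shows that the dependence on $\gamma$ is optimal on both sides. The logarithms come from non-reversibility.
- Corollary 3.3 characterizes the instances on which each polynomial rate holds. It also shows that the rate $1/k$ is impossible in infinite dimension when the noise is non-degenerate.
- Theorem 3.4 replaces $d\,e\,(1+\epsilon_{k,\gamma})$ in (1) by an effective dimension $d_k\le d$, and no longer requires $\theta^*$ to exist.

| Paper | Method | Dimension | Upper bound in terms of | Lower bound |
|---|---|---|---|---|
| Zou et al. (2021a) | SGD ($\gamma=0$) | any | spectrum | each instance, under moment conditions |
| Duan et al. (2021) | kernel LSTD | any | spectrum | minimax over classes |
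| Berthier et al. (2022) | regularized TD(0) | any | source condition | – |
| Kobeissi and Berthier (2026) | TD(0) | finite | $d$ | one example |
| **Theorem 3.1** | TD(0) | any | spectrum | **every instance** |

*Table 1: Bounds that do not depend on $\omega$.*

**Plan of the paper.** Section 2 discusses earlier work and Section 3 states the results. Section 4 gives a variance bound for linear stochastic approximation (LSA). Section 5 presents the operator inequality behind Theorem 3.1, and Section 6 concludes. The proofs are in the appendices.

**Notations.** We write $(\cdot,\cdot)$ and $|\cdot|$ in the parameter space, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in $L^2$ spaces. Operator norms are also written $\|\cdot\|$. Spaces are complexified when needed. The letter $C$ denotes absolute constants that may change from line to line.

## 2 RELATED WORKS

### 2.1 TD(0) with LFA

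Convergence goes back to Tsitsiklis and Van Roy (1997). Fast rates depending on $\omega$ appear in Bhandari et al. (2018), Lakshminarayanan and Szepesvári (2018) and Samsonov et al. (2024). For Markovian data, Lee and Orabona (2026) obtain an $\omega$-dependent fast rate and an $\omega$-free slow rate with one schedule. The instance-optimality results of Li et al. (2021) and Mou et al. (2021) concern the asymptotic covariance, which describes the error once the sample size is large relative to the conditioning.

In infinite dimension, Berthier et al. (2022) give upper bounds for regularized TD(0). Duan et al. (2021) give spectral upper bounds and minimax lower bounds for a batch estimator. We know of no earlier two-sided bound for TD(0) that holds instance by instance, uniformly in the conditioning and the dimension.

### 2.2 Convergence rates for least squares

The analogue of (1) for SGD is due to Bach and Moulines (2013), and was extended to Hilbert spaces by Dieuleveut and Bach (2016). Sharp spectral bounds were obtained by Zou et al. (2021a); see Zhao et al. (2026) for recent work on tail averaging. Averaged SGD is compared with ridge regression by Neu and Rosasco (2018) and Zou et al. (2021b). These works suggested the form of Theorem 3.1, but they rely on a symmetric mean iteration.

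### 2.3 Borrowed ideas

The splitting into a noiseless part and a noise part, the first step of Appendix A, and the use of resolvents follow Kobeissi and Berthier (2026). Identity (7) is the Dirichlet-form identity of Ollivier (2018) and Liu and Olshevsky (2021). The comparator argument of Appendix B.4 is in the spirit of Schapire and Warmuth (1996).

The first estimate of Lemma B.2 is a version of the logarithmic power bound for Tadmor–Ritt operators; see Schwenninger (2016) and the references there. The examples of Appendix B.7 use the classical partial-fraction realization of passive systems and the logarithmic growth of Fourier partial sums. All of these ingredients are proved below.

## 3 CONTEXT AND MAIN RESULTS

### 3.1 Mathematical setting

Consider a Markov reward process on $\mathcal X$ with discount factor $\gamma\in[0,1)$. We assume:

- **TD1.** The chain has an invariant law $m$. The samples $(X_k,R_k,X'_k)_{k\ge1}$ are independent copies of a transition $(X,R,X')$ with $X\sim m$.
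- **TD2.** $\mathbb E[R^2]<\infty$.
- **TD3.** $v(x,\theta)=(\theta,\varphi(x))$, where $\varphi$ is a measurable map into a separable real Hilbert space $\mathcal H$, and $|\varphi|\le1$.

Starting from a deterministic $\theta_0$, TD(0) computes

$$\delta_k=v(X_k,\theta_{k-1})-\gamma v(X'_k,\theta_{k-1})-R_k,\qquad \theta_k=\theta_{k-1}-\alpha\delta_k\varphi(X_k),\qquad \bar\theta_k=\frac1k\sum_{j=0}^{k-1}\theta_j .$$

We call $f\in L^2(m)$ a *target* if its residual $\varepsilon=f(X)-\gamma f(X')-R$ satisfies $\mathbb E[\varepsilon\varphi(X)]=0$. The true value function is always a target, whether or not the features can represent it. So is $v(\cdot,\theta^*)$ when the fixed point $\theta^*$ exists. Fix a target $f$, and set

$$\mathcal E_k=\mathbb E\|v(\cdot,\bar\theta_k)-f\|^2,\qquad e_0=v(\cdot,\theta_0)-f,\qquad \sigma_0^2=\operatorname{ess\,sup}\mathbb E[\varepsilon^2\mid X].$$

Let $\Phi:\mathcal H\to L^2(m)$ be the map $\theta\mapsto v(\cdot,\theta)$. The covariance $\Sigma=\Phi^*\Phi$ and the kernel operator $K=\Phi\Phi^*$ have the same nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, whose sum is at most one. For $t\ge0$ and $z\in\mathcal H$, put $|z|_t=\|t(I+tK)^{-1}\Phi z\|$ and

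$$\mathcal B(t)=\|(I+tK)^{-1}e_0\|^2,\qquad \mathcal A(t)=\langle e_0,(I+tK)^{-1}e_0\rangle,$$

$$\mathcal V(t)=\mathbb E\big[\varepsilon^2|\varphi(X)|_t^2\big],\qquad \mathcal N(t)=\mathbb E|\varphi(X)|_t^2=\sum_i\Big(\frac{t\lambda_i}{1+t\lambda_i}\Big)^2 .$$

The *ridge risk* is

$$\mathcal R_k=\mathcal B(\alpha k)+\frac{\mathcal V(\alpha k)}k .$$

It is exactly the MSE of the idealized ridge estimator

$$\theta_0-\Big(\Sigma+\frac1{\alpha k}I\Big)^{-1}\Big(\Phi^*e_0+\frac1k\sum_{t=1}^k\varepsilon_t\varphi(X_t)\Big).$$

Once $m$, $f$ and $\mathbb E[\varepsilon^2\mid X]$ are given, $\mathcal R_k$ involves neither the transition kernel nor $\gamma$.

### 3.2 Two-sided convergence rate of TD(0)

Define

$$L=\log\frac e{1-\gamma},\qquad \Lambda=\frac1\nu\log\frac e{\nu(1-\gamma)} .$$

When $\alpha\le\alpha_1/2$, and in particular when $\alpha\le\alpha_0/2$, we have $L\le\Lambda\le4L$.

**Theorem 3.1.** *Assume TD1–TD3 and let $k\ge2$. For $0<\alpha<\alpha_1$,*

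$$\mathcal E_k\ \ge\ \frac{\mathcal R_k}{C\Lambda^2}.$$

*If moreover $\alpha<\alpha_0$ and $\sigma_0<\infty$, then*

$$\mathcal E_k\ \le\ \frac{C\Lambda^2}{(1-\gamma)^2}\,(\mathcal R_k+\Delta_k),\qquad \Delta_k=\frac{\alpha\,\mathcal A(\alpha k)}{\nu^2}+\frac{\alpha}{\alpha_0-\alpha}\,\frac{\sigma_0^2\,\mathcal N(\alpha k)}{k}.$$

The remainder $\Delta_k$ accounts for the multiplicative noise. Corollary 3.3 gives conditions under which $\mathcal R_k$ absorbs it. The two prefactors cannot be improved.

**Proposition 3.2.** *For every $\gamma$ close enough to one, there are two finite-dimensional instances satisfying TD1–TD3, each with some $\alpha\le\alpha_0/2$, $k\ge2$ and $\mathcal R_k>0$, such that respectively*

$$\mathcal E_k\ge\frac{L^2}{C(1-\gamma)^2}(\mathcal R_k+\Delta_k)\qquad\text{and}\qquad \mathcal E_k\le\frac{C}{L^2}\,\mathcal R_k .$$

For reversible chains and $\alpha\le\alpha_1/2$, Theorem 3.1 holds with $\Lambda$ replaced by $1$ (Remark B.3). Relative to $\mathcal R_k$, the motionless chain is therefore not the worst case.

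**Corollary 3.3.** *Assume TD1–TD3 and $0<\underline\sigma^2\le\mathbb E[\varepsilon^2\mid X]\le\sigma_0^2<\infty$.*

*(a) Suppose $f=v(\cdot,\theta^*)$, and let $\kappa=(\sigma_0^2+|\theta_0-\theta^*|^2)/\underline\sigma^2$. For all $\alpha\le\alpha_0/2$ and $k\ge2$,*

$$\frac{\mathcal R_k}{CL^2}\le\mathcal E_k\le\frac{C\kappa L^2}{(1-\gamma)^2}\,\mathcal R_k .$$

*(b) Fix $\alpha<\alpha_0$ and $s\in(0,1)$. Then $\mathcal E_k=O(k^{-s})$ if and only if $\mathcal B(t)=O(t^{-s})$ and $\lambda_i=O(i^{-1/(1-s)})$.*

*(c) If $\Sigma$ has infinite rank and $e_0\ne0$, then $k\,\inf_{0<\alpha\le\alpha_1/2}\mathcal E_k\to\infty$.*

Part (a) is uniform in $k$, $\alpha$, the dimension, the spectrum and the transition kernel. Parts (b) and (c) address the infinite-dimensional question of Kobeissi and Berthier. The rate $1/k$ is lost, even with a step tuned to the instance, and (b) determines which polynomial rates remain.

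For example, fix $\gamma$ and $\alpha$ in the setting of (a). If $\lambda_i\asymp2^{-i}$, then $\mathcal E_k\asymp(\log k)/k$. If $\lambda_i\asymp i^{-b}$ with $b>1$, then $\mathcal E_k\asymp k^{-1+1/b}$.

### 3.3 An explicit dimension-free rate

**Theorem 3.4.** *Assume TD1–TD3 and $\sigma_0<\infty$. For $0<\alpha<\alpha_0$, $k\ge1$ and every $\theta\in\mathcal H$,*

$$\sqrt{\mathcal E_k}\le\frac{|\theta_0-\theta|}{\sqrt{2\nu\alpha(1-\gamma)k}}+\frac1\nu\sqrt{\frac{1+\gamma}{1-\gamma}}\;\|v(\cdot,\theta)-f\|+\frac{\sigma_0}{1-\gamma}\sqrt{\frac{d_k}{(1-\alpha/\alpha_0)k}},$$

*where $d_k=\sum_i\min\{1,\ \alpha(1-\gamma)k\lambda_i/2\}$.*

Take $f=v(\cdot,\theta^*)$ and $\theta=\theta^*$. The middle term vanishes, and we obtain (1) with $d_k\le d$ in place of $d\,e\,(1+\epsilon_{k,\gamma})$. The improvement holds on the whole range of validity of (1).

## 4 RESULTS ON LSA

Let $(h_t,\xi_t)_{t\ge1}$ be i.i.d., where the $h_t$ are uniformly bounded random operators on $\mathcal H$ and $\xi_t\in\mathcal H$ is centered. Consider

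$$\eta_t=(I-\alpha h_t)\eta_{t-1}-\alpha\xi_t,\qquad\eta_0=0,\qquad \bar\eta_k=\frac1k\sum_{t=0}^{k-1}\eta_t .$$

Let $H=\mathbb Eh_1$, and let $\Sigma$ be a positive trace-class operator with eigenvalues $\lambda_i$. We assume:

- **LS1.** $(z,Hz)\ge\mu(z,\Sigma z)$ for all $z$, with $\mu>0$.
- **LS2.** $\mathbb E[h_1h_1^*]\le\beta\Sigma$ and $\mathbb E[\xi_1\otimes\xi_1]\le\sigma^2\Sigma$.

**Proposition 4.1.** *Assume LS1–LS2 and $0<\alpha<2\mu/\beta$, and set $c=\alpha\sigma^2/(2\mu-\alpha\beta)$. Then $\mathbb E[\eta_t\otimes\eta_t]\le cI$ for all $t$, and*

$$\mathbb E(\bar\eta_k,\Sigma\bar\eta_k)\le\frac{\sigma^2}{\mu^2\big(1-\frac{\alpha\beta}{2\mu}\big)k}\sum_i\min\Big\{1,\frac{\alpha\mu k\lambda_i}2\Big\}.$$

The proof is a telescoping argument and does not use the structure of TD(0).

## 5 THE SPECIFIC CASE OF TD(0)

### 5.1 An exact decomposition of the error

For $g\in L^2(m)$, let $Dg=g(X)-\gamma g(X')$, with $\|Dg\|^2=\mathbb E|Dg|^2$. Write $D_tg$ for the same quantity on the $t$-th sample. Let $P$ be the transition operator, which is a contraction of $L^2(m)$, and put

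$$B=I-\gamma P,\qquad M=I-\alpha KB,\qquad \overline M_n=\frac1n\sum_{j=0}^{n-1}M^j,\qquad \widehat M_n=\frac1{n^2}\sum_{j=0}^{n-1}(n-1-j)M^j .$$

We have $\delta_t=D_t(\Phi\theta_{t-1}-f)+\varepsilon_t$. The conditional mean of $\delta_t\varphi(X_t)$ given the past is therefore $\Phi^*B(\Phi\theta_{t-1}-f)$. Let $\chi_t$ be $\delta_t\varphi(X_t)$ minus this mean. Then

$$\Phi\theta_t-f=M(\Phi\theta_{t-1}-f)-\alpha\Phi\chi_t .$$

Averaging, and using the orthogonality of martingale differences, we get

$$\mathcal E_k=\|\overline M_ke_0\|^2+\frac1{k^2}\sum_{t=1}^{k-1}\mathbb E\big\|\alpha(k-t)\overline M_{k-t}\Phi\chi_t\big\|^2 .\tag{2}$$

### 5.2 The main argument for Theorem 3.1

Both terms of (2) involve only the operators $\overline M_n$. We compare them with the ridge filter on every vector.

**Proposition 5.1.** *For $0<\alpha<\alpha_1$, $n\ge1$ and $g\in L^2(m)$,*

$$\|D\widehat M_ng\|\le C\Lambda\,\|\overline M_ng\|,\tag{3}$$

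$$\frac1{C\Lambda}\|(I+\alpha nK)^{-1}g\|\ \le\ \|\overline M_ng\|\ \le\ \frac{C\Lambda}{1-\gamma}\|(I+\alpha nK)^{-1}g\| .\tag{4}$$

The difficulty in the lower bound is that the iterates $M^jg$ may rotate, so that their average nearly cancels. Inequality (3) limits this cancellation. To prove it, we write $\widehat M_n$ as $\overline M_n$ times an average of resolvents at the $n$-th roots of unity. After composition with $D$, these resolvents satisfy a bound with no factor $(1-\gamma)^{-1}$.

Inequality (3) also prevents the transient error from cancelling the noise $\varepsilon$. This is why the lower bound of Theorem 3.1 needs no further assumption on the noise.

## 6 CONCLUSIONS

The MSE of averaged TD(0) is bounded below on every instance by a ridge risk, and bounded above by the same risk plus a remainder, with optimal factors in $\gamma$. Three questions are left open here.

1. We absorb $\Delta_k$ only under the conditions of Corollary 3.3. Is there a simple two-sided formula when the noise vanishes on part of the state space?
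2. Which property of the transition kernel locates an instance between the two extremes of Proposition 3.2?
3. What are the corresponding two-sided bounds for tail averaging and for Markovian samples?

## A Proof of the result on LSA

**Proof of Proposition 4.1.** Let $Q=I-\alpha H$. The variable $\eta_{t-1}$ is centered and independent of $(h_t,\xi_t)$, so all cross terms below vanish.

*First step: covariances.* By LS1–LS2,

$$QQ^*+\alpha^2\mathbb E[(h_1-H)(h_1-H)^*]=\mathbb E[(I-\alpha h_1)(I-\alpha h_1)^*]\le I-\alpha(2\mu-\alpha\beta)\Sigma.\tag{5}$$

In particular $\|Q\|\le1$. Since $c\,\alpha(2\mu-\alpha\beta)=\alpha^2\sigma^2$, induction gives $\mathbb E[\eta_t\otimes\eta_t]\le cI$.

*Second step: telescoping.* The martingale differences

$$\iota_t=\eta_t-Q\eta_{t-1}=-\alpha(h_t-H)\eta_{t-1}-\alpha\xi_t$$

satisfy, by (5),

$$\mathbb E[\iota_t\otimes\iota_t]\le c\,\alpha^2\mathbb E[(h_1-H)(h_1-H)^*]+\alpha^2\sigma^2\Sigma\le c(I-QQ^*).$$

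The case $k=1$ is trivial, so let $k\ge2$. Take a unit eigenvector $u$ of $\Sigma$ with eigenvalue $\lambda>0$. Put

$$x_j=\sum_{i<j}(Q^*)^iu,\qquad S=\sum_{j=1}^{k-1}(x_j,u).$$

Then $k(u,\bar\eta_k)=\sum_{t=1}^{k-1}(x_{k-t},\iota_t)$ and $Q^*x_j=x_{j+1}-u$. Hence

$$k^2\,\mathbb E(u,\bar\eta_k)^2\le c\sum_{j=0}^{k-1}\big(|x_j|^2-|x_{j+1}-u|^2\big)\le c\,(2S-k+1).\tag{6}$$

*Third step: bounding $S$.* Since $|x_j|\le j$, we have $2S-k+1\le k^2$.

Next, set $a=\alpha\mu\lambda$. Note that $a\le\alpha(u,Hu)\le2$. The increment $x_{j+1}-x_j=u-\alpha H^*x_j=(Q^*)^ju$ has norm at most one. By LS1,

$$|x_{j+1}|^2\le|x_j|^2+2(x_j,u)-2a(x_j,u)^2+1 .$$

Summing over $j<k$ and applying Cauchy–Schwarz gives $2aS^2/(k-1)\le2S+k$. If $S>(k-1)/a$, dividing by $2aS/(k-1)$ gives $S\le(k-1)/a+k/2$. This bound is obvious otherwise. Thus

$$2S-k+1\le\frac{2(k-1)}a+1\le\frac{2k}a .$$

By (6), $\mathbb E(u,\bar\eta_k)^2\le c\min\{1,2/(ak)\}$. Multiply by $\lambda$ and sum over an eigenbasis. ∎

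## B Proofs specific to TD(0)

### B.1 Resolvent estimates

Let $q(g)=\operatorname{Re}\langle g,Bg\rangle$. Expanding the square and using the invariance of $m$,

$$2q(g)=(1-\gamma^2)\|g\|^2+\|Dg\|^2 .\tag{7}$$

Since $Bg(X)=\mathbb E[Dg\mid X]$, we also have $(1-\gamma)\|g\|\le\|Bg\|\le\|Dg\|\le(1+\gamma)\|g\|$. It follows that

$$q(g)\ge(1-\gamma)\|g\|^2,\qquad\|Dg\|^2\le(1+\gamma)q(g),\qquad q(g)-\tfrac\alpha2\|Dg\|^2\ge\nu q(g).\tag{8}$$

Let $\Omega=\{\zeta\in\mathbb C:|\zeta|\le1,\ \zeta\ne1\}$.

**Lemma B.1.** *For $0<\alpha<\alpha_1$ and $\zeta\in\Omega$, the inverse $T(\zeta)=(I-\zeta M)^{-1}$ exists, and*

$$\|DT(\zeta)\|\le\frac2{\nu|1-\zeta|},\qquad\|T(\zeta)\|\le\frac2{\nu(1-\gamma)|1-\zeta|},\qquad\|T(\zeta)B^{-1}\|\le\frac5{\nu(1-\gamma)|1-\zeta|}.$$

*Proof.* Put $\rho=\zeta/(1-\zeta)$, so that $\operatorname{Re}\rho\ge-\frac12$. The equation $(I-\zeta M)y=x$ reads

$$y+\rho\alpha KBy=\frac{x}{1-\zeta}.$$

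Take the real part of its scalar product with $By$. Since $0\le K\le I$, (8) gives

$$\frac\nu2\|Dy\|^2\le\nu q(y)\le q(y)-\frac\alpha2\|By\|^2\le\frac{\|x\|\,\|Dy\|}{|1-\zeta|}.$$

Together with $\|y\|\le\|Dy\|/(1-\gamma)$, this proves injectivity and the first two bounds. As $K$ is compact, invertibility follows from the Fredholm alternative.

For the last bound, let

$$y=B^{-1}x-(1-\zeta)T(\zeta)B^{-1}x=\zeta T(\zeta)\alpha Kx .$$

Then $y=-\rho\alpha K(By-x)$, so $\operatorname{Re}\langle y,By-x\rangle\le\frac\alpha2\|By-x\|^2$. Expand the square and use (8) with $\alpha(1+\gamma)\le2$ to obtain

$$\nu(1-\gamma)\|y\|^2\le3\|x\|\,\|y\|+\|x\|^2 .$$

Therefore $\|y\|\le4\|x\|/(\nu(1-\gamma))$. We conclude with $\|B^{-1}\|\le(1-\gamma)^{-1}$. ∎

### B.2 A result on complex integration

**Lemma B.2.** *Let $N\ge2$, and let $Y$ be a Banach-valued function, holomorphic near $\Omega$. Suppose that $\|Y(\zeta)\|\le|1-\zeta|^{-1}$ and $\|Y'(\zeta)\|\le N|1-\zeta|^{-2}$ on $\Omega$. Let $Y_n$ be the Taylor coefficients of $Y$ at $0$. Then*

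$$\sup_{n\ge0}\|Y_n\|\le C\log N,\qquad\sup_{n\ge1}\Big\|\frac1n\sum_{j=1}^{n-1}Y(e^{2\pi ij/n})\Big\|\le C\log N .$$

*Proof.* Let $y(t)=Y(e^{it})$ and $t_*=\min(t,2\pi-t)$. Then $\|y(t)\|\le C/t_*$ and $\|y'(t)\|\le CN/t_*^2$.

For $0<r\le\frac12$, apply Cauchy's formula on the unit disc with the disc of center $1$ and radius $|1-e^{ir}|$ removed. The small boundary arc has length at most $\pi|1-e^{ir}|$, and $|\zeta|\ge1-r$ on it. Hence

$$\Big\|Y_n-\frac1{2\pi}\int_r^{2\pi-r}e^{-int}y(t)\,dt\Big\|\le(1-r)^{-n-1}.\tag{9}$$

*First estimate.* We have $\|Y_0\|\le1$. For $n\ge1$ take $r=1/(2n)$, so that the right side of (9) is at most $4$. The region $r\le t_*\le N/n$ contributes at most $C\log(2N)$ to the integral. If the region $t_*>N/n$ is nonempty, integration by parts bounds its contribution by

$$\frac Cn\Big(\frac nN+\int_{N/n}^\infty\frac N{t^2}\,dt\Big)\le C .$$

*Second estimate.* The cases $n\le6$ are immediate. For $n\ge7$, apply (9) with index $0$ and $r=\pi/n$. It shows that $\frac1{2\pi}\int_r^{2\pi-r}y$ has norm at most $3$.

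Split $[r,2\pi-r]$ into the intervals $I_j$ of length $2\pi/n$ centered at $t_j=2\pi j/n$, for $1\le j<n$. With $j_*=\min(j,n-j)$, we have $t_*\ge\pi j_*/n$ on $I_j$. The bounds on $y$ and $y'$ give

$$\Big\|\frac{y(t_j)}n-\frac1{2\pi}\int_{I_j}y\Big\|\le C\min\Big\{\frac1{j_*},\frac N{j_*^2}\Big\}.$$

The sum of these errors is at most $C\log N$. ∎

### B.3 Proof of Proposition 5.1

We have $T'=TMT$ and $\|M\|\le3$. By Lemma B.1, Lemma B.2 applies with $N=6/(\nu(1-\gamma))$ to the two functions

$$\frac\nu2DT(\zeta)\qquad\text{and}\qquad\frac{\nu(1-\gamma)}5T(\zeta)B^{-1}.$$

Setting $G_n=\frac1n\sum_{\zeta^n=1,\,\zeta\ne1}T(\zeta)$, we obtain

$$\|DG_n\|\le C\Lambda,\qquad\sup_{j\ge0}\|M^jB^{-1}\|\le\frac{C\Lambda}{1-\gamma}.\tag{10}$$

Let $\bar p$ and $\hat p$ be the polynomials such that $\overline M_n=\bar p(M)$ and $\widehat M_n=\hat p(M)$. They satisfy

$$\bar p(z)=\frac{1-z^n}{n(1-z)},\qquad \hat p(z)=\frac{1-\bar p(z)}{n(1-z)}.$$

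The identity $\frac1n\sum_{\zeta^n=1}(1-\zeta z)^{-1}=(1-z^n)^{-1}$ then gives

$$\hat p(z)=\bar p(z)\cdot\frac1n\sum_{\zeta^n=1,\,\zeta\ne1}\frac1{1-\zeta z}.$$

Each $I-\zeta M$ in this sum is invertible, so $\widehat M_n=G_n\overline M_n$. With (10), this proves (3).

The formula for $\hat p$ also gives $g=\overline M_ng+\alpha nKB\widehat M_ng$. Both $(I+\alpha nK)^{-1}$ and $(I+\alpha nK)^{-1}\alpha nK$ are contractions. Therefore

$$\|(I+\alpha nK)^{-1}g\|\le\|\overline M_ng\|+\|B\widehat M_ng\|\le C\Lambda\|\overline M_ng\| .$$

Finally, $\overline M_n(I+\alpha nK)=\overline M_n+(I-M^n)B^{-1}$. By (10) and $\|M^j\|\le2\|M^jB^{-1}\|$, this operator has norm at most $C\Lambda/(1-\gamma)$. This completes the proof of (4). ∎

**Remark B.3.** Suppose that $P$ is self-adjoint and $\alpha\le\alpha_1/2$. Then $M$ is self-adjoint for the scalar product $\langle\cdot,B\cdot\rangle$, with spectrum in $[0,1]$. This gives $\|M^jB^{-1}\|\le(1-\gamma)^{-1}$. Since $0\le\hat p\le\bar p$ on $[0,1]$, it also gives

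$$\|D\widehat M_ng\|^2\le2q(\widehat M_ng)\le2q(\overline M_ng)\le4\|\overline M_ng\|^2 .$$

So Proposition 5.1, and hence Theorem 3.1, holds with $\Lambda$ replaced by $1$.

### B.4 Proof of Theorem 3.4

Write $\theta_t=w_t+\eta_t$, with $w_0=\theta_0$ and $\eta_0=0$, where

$$w_t=w_{t-1}-\alpha(D_tg_{t-1})\varphi(X_t),\qquad g_t=\Phi w_t-f,$$

$$\eta_t=\eta_{t-1}-\alpha\big((\psi_t,\eta_{t-1})+\varepsilon_t\big)\varphi(X_t),\qquad\psi_t=\varphi(X_t)-\gamma\varphi(X'_t).$$

*First step: the noiseless part.* Fix $\theta$ and let $u=\Phi\theta-f$. Expanding $|w_t-\theta|^2$ and using (8),

$$\mathbb E|w_t-\theta|^2\le\mathbb E|w_{t-1}-\theta|^2-2\alpha\nu\,\mathbb Eq(g_{t-1})+2\alpha\|u\|\,\mathbb E\|Dg_{t-1}\| .$$

Let $z^2=\frac1k\sum_{t<k}\mathbb Eq(g_t)$. Summing over $t$ gives $\nu z^2\le\frac{|\theta_0-\theta|^2}{2\alpha k}+\sqrt{1+\gamma}\,\|u\|\,z$. Hence

$$z\le\frac{|\theta_0-\theta|}{\sqrt{2\nu\alpha k}}+\frac{\sqrt{1+\gamma}}\nu\|u\| .\tag{11}$$

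By convexity and (8), $\mathbb E\|\frac1k\sum_{t<k}g_t\|^2\le z^2/(1-\gamma)$.

*Second step: the noise part.* Apply Proposition 4.1 with $h_t=(\psi_t,\cdot)\,\varphi(X_t)$ and $\xi_t=\varepsilon_t\varphi(X_t)$. Here $H=\Phi^*B\Phi$ and $h_th_t^*=|\psi_t|^2\varphi(X_t)\otimes\varphi(X_t)$. Thus LS1–LS2 hold with $\mu=1-\gamma$, $\beta=(1+\gamma)^2$ and $\sigma=\sigma_0$, and $2\mu/\beta=\alpha_0$. We get

$$\mathbb E\|\Phi\bar\eta_k\|^2\le\frac{\sigma_0^2\,d_k}{(1-\gamma)^2(1-\alpha/\alpha_0)k}.$$

Minkowski's inequality concludes the proof. ∎

### B.5 Proof of Theorem 3.1

Set $\tau=\alpha k$. Since $|x|_t^2=(x,t^2\Sigma(I+t\Sigma)^{-2}x)$, we have, for $n\le k$,

$$\frac nk|x|_\tau\le|x|_{\alpha n}\le|x|_\tau,\qquad|x|_\tau^2\le\frac\tau4|x|^2 .\tag{12}$$

*First step: the lower bound.* By (2) and (4), $\mathcal B(\tau)\le C\Lambda^2\mathcal E_k$. Using also (12),

$$\frac1{k^4}\sum_{t=1}^{k-1}(k-t)^2\,\mathbb E|\chi_t|_\tau^2\le C\Lambda^2\mathcal E_k .\tag{13}$$

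For deterministic $g$, define $\Xi g=(Dg)\varphi(X)-\mathbb E[(Dg)\varphi(X)]$. This is linear in $g$, and $\mathbb E|\Xi g|_\tau^2\le\frac\tau4\|Dg\|^2$.

The variable $\chi_t$ is an affine function of $\Phi\theta_{t-1}-f$. The latter is independent of the $t$-th sample and has mean $M^{t-1}e_0$. Jensen's inequality, conditionally on that sample, gives

$$\mathbb E|\chi_t|_\tau^2\ge\mathbb E\big|\varepsilon\varphi(X)+\Xi M^{t-1}e_0\big|_\tau^2 .$$

All the right-hand sides now involve one generic transition. Insert them in (13) and use $\sum_{t<k}|x_t|_\tau^2\ge\frac1k|\sum_{t<k}x_t|_\tau^2$. Since $\sum_{t=1}^{k-1}(k-t)M^{t-1}=k^2\widehat M_k$, we find

$$\frac1k\,\mathbb E\Big|\frac{k-1}{2k}\,\varepsilon\varphi(X)+\Xi\widehat M_ke_0\Big|_\tau^2\le C\Lambda^2\mathcal E_k .$$

For $k\ge2$ we have $\frac{k-1}{2k}\ge\frac14$. The triangle inequality, (3) and $\|\overline M_ke_0\|^2\le\mathcal E_k$ now give

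$$\frac14\sqrt{\frac{\mathcal V(\tau)}k}\le C\Lambda\sqrt{\mathcal E_k}+\frac{\sqrt\alpha}2\|D\widehat M_ke_0\|\le C\Lambda\sqrt{\mathcal E_k}.$$

Hence $\mathcal R_k\le C\Lambda^2\mathcal E_k$.

*Second step: the upper bound.* By (4), the first term of (2) is at most $C\Lambda^2(1-\gamma)^{-2}\mathcal B(\tau)$. Centering decreases second moments. So, by (4) and (12), the second term is at most $C\Lambda^2(1-\gamma)^{-2}W$, where

$$W=\frac1{k^2}\sum_{t=1}^{k-1}\mathbb E\big[\delta_t^2|\varphi(X_t)|_\tau^2\big].$$

With the notation of Appendix B.4, $\delta_t=D_tg_{t-1}+\big((\psi_t,\eta_{t-1})+\varepsilon_t\big)$.

For the first summand, choose $\theta=\theta_0-\tau\Phi^*(I+\tau K)^{-1}e_0$ in (11). Then $u=(I+\tau K)^{-1}e_0$ and $\|u\|^2+|\theta-\theta_0|^2/\tau=\mathcal A(\tau)$. By (8) and Cauchy–Schwarz,

$$\frac1k\sum_{t<k}\mathbb E\|Dg_t\|^2\le2z^2\le\frac{5\mathcal A(\tau)}{\nu^2}.$$

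For the second summand, condition on the $t$-th sample. Since $\eta_{t-1}$ is centered, Proposition 4.1 bounds the conditional second moment by

$$\varepsilon_t^2+c(1+\gamma)^2=\varepsilon_t^2+\frac{\alpha\sigma_0^2}{\alpha_0-\alpha}.$$

Using $|\varphi|_\tau^2\le\tau/4$ for the first summand, we conclude that

$$W\le\frac{5\alpha\mathcal A(\tau)}{2\nu^2}+\frac2k\Big(\mathcal V(\tau)+\frac{\alpha\sigma_0^2\,\mathcal N(\tau)}{\alpha_0-\alpha}\Big)\le\frac{2\mathcal V(\tau)}k+3\Delta_k .\tag{14}$$

This proves the theorem. ∎

### B.6 Proof of Corollary 3.3

Throughout, $\underline\sigma^2\mathcal N\le\mathcal V\le\sigma_0^2\mathcal N$. The function $\mathcal B$ is nonincreasing and $\mathcal N$ is nondecreasing.

(a) With $\tau=\alpha k$, we have $\alpha\le1$ and $\Delta_k\le4\alpha\mathcal A(\tau)+\sigma_0^2\mathcal N(\tau)/k$. If $\tau\lambda_1\le1$, then $\mathcal A(\tau)\le2\mathcal B(\tau)$. Otherwise $\mathcal N(\tau)\ge\frac14$, and $e_0=\Phi(\theta_0-\theta^*)$ gives

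$$\alpha\mathcal A(\tau)\le\frac{|\theta_0-\theta^*|^2}k\le\frac{4|\theta_0-\theta^*|^2\mathcal N(\tau)}k .$$

In both cases $\Delta_k\le C\kappa\mathcal R_k$.

(b) Suppose $\mathcal E_k=O(k^{-s})$. The lower bound and monotonicity give $\mathcal B(t)=O(t^{-s})$ and $\mathcal N(t)=O(t^{1-s})$. The eigenvalue condition follows from $\mathcal N(1/\lambda_i)\ge i/4$.

Conversely, that condition gives $\mathcal N(t)\le\sum_i\min\{1,t^2\lambda_i^2\}=O(t^{1-s})$. By the spectral theorem, $\mathcal A(t)=\frac1t\int_0^t\mathcal B$, which is $O(t^{-s})$. Apply the upper bound.

(c) Fix $t>0$. If $\alpha k\le t$, then $k\mathcal R_k\ge k\mathcal B(t)$, and $\mathcal B(t)>0$. Otherwise $k\mathcal R_k\ge\underline\sigma^2\mathcal N(t)$. Thus $\liminf_k\inf_\alpha k\mathcal R_k\ge\underline\sigma^2\mathcal N(t)$, which tends to infinity with $t$. Apply the lower bound with $\Lambda\le4L$. ∎

### B.7 Proof of Proposition 3.2

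*First step: reduction to matrices.* Let $\mathsf K$ be a positive definite complex matrix, and let $\mathsf B$ satisfy $\|I-\mathsf B\|\le\gamma$. View them as real operators on $\mathbb R^d$, where $d$ is twice the complex dimension.

By the singular value decomposition, the contraction $U=(I-\mathsf B)/\gamma$ is the mean of a random orthogonal matrix $O$. Let $m$ be uniform on the sphere of radius $\sqrt d$. With $O$ independent of $X$, set

$$X'=O^\top X,\qquad R=0,\qquad f=0,\qquad\varphi(x)=\tau^{-1/2}\mathsf K^{1/2}x,\qquad\tau=d\|\mathsf K\| .$$

Then TD1–TD3 hold. The map sending $u$ to the function $x\mapsto u^\top x$ is an isometry onto the span of the features. Under this map, $B$ acts as $\mathsf B$ and $\tau K$ acts as $\mathsf K$.

Choose $e_0$ corresponding to any $u\ne0$. Take $\alpha=\tau/k$ and let $k\to\infty$. Then $\mathcal R_k=|(I+\mathsf K)^{-1}u|^2$ and $\Delta_k\to0$. By (2) and (14),

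$$\mathcal E_k\to|\mathsf Cu|^2,\qquad\mathsf C=\int_0^1e^{-t\mathsf{KB}}\,dt .$$

Since $\|\mathsf C(I+\mathsf K)\|\ge\|\mathsf{CK}\|$, it is enough to find one pair $(\mathsf K,\mathsf B)$ for each of the inequalities

$$\|\mathsf{CK}\|\ge\frac L{C(1-\gamma)},\qquad\|(I+\mathsf K)^{-1}\mathsf C^{-1}\|\ge\frac LC .\tag{15}$$

Both pairs use a skew-Hermitian matrix

$$J=\begin{pmatrix}0&b^\top\\-b&-i\operatorname{diag}(\omega_j)\end{pmatrix},$$

with real $b_j$ and $\omega_j$. The first coordinate has index $0$. For $\operatorname{Re}a_0,\operatorname{Re}a_1\ge0$, the Schur complement formula gives

$$\Big(\big(I+J+\operatorname{diag}(a_0,a_1,\dots,a_1)\big)^{-1}\Big)_{00}=\Big(1+a_0+\sum_j\frac{b_j^2}{1+a_1-i\omega_j}\Big)^{-1}.\tag{16}$$

On the right half-plane, $z\mapsto(1+z)^{-1}$ is bounded by one and is $1$-Lipschitz. All $O(\cdot)$ terms below have absolute constants.

*Second step: the first inequality in (15).* Let $n=\lfloor(1-\gamma)^{-1/2}/20\rfloor$. Take all $b_j=\sqrt2$, and take the $2n$ frequencies $2\pi j$ and $-\pi(2j-1)$ for $1\le j\le n$. Then $\|J\|\le9n$. Set

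$$\mathsf D=\operatorname{diag}(n,1,\dots,1),\qquad\mathsf K=\frac{\mathsf D}{2(1-\gamma)},\qquad\mathsf B=2(1-\gamma)(I+J).$$

For $\gamma$ close to one, $(1-\gamma)(3+4\|J\|^2)\le2$. This is equivalent to

$$\|I-\mathsf B\|^2=(2\gamma-1)^2+4(1-\gamma)^2\|J\|^2\le\gamma^2 .$$

Let $h(t)=(e^{-t\mathsf D(I+J)}\mathsf D)_{00}$ for $t\ge0$. It decays exponentially, because $\mathsf D(I+J)$ is similar to a matrix with Hermitian part $\mathsf D$. By (16),

$$\hat h(\omega):=\int_0^\infty e^{-i\omega t}h(t)\,dt=\frac1{1+i\omega/n+Z},\qquad Z=\sum_{j=1}^n\Big(\frac2{z-2\pi ij}+\frac2{z+\pi i(2j-1)}\Big),$$

where $z=1+i\omega$. Recall the expansions

$$\coth\frac z2=\frac2z+\sum_{j\ge1}\sum_\pm\frac2{z\pm2\pi ij},\qquad\tanh\frac z2=\sum_{j\ge1}\sum_\pm\frac2{z\pm\pi i(2j-1)} .$$

Compare $Z$ with the first when $1\le\omega\le n$, and with the second when $-n\le\omega\le-1$. The poles on the side of $i\omega$ agree for $j\le n$. Shifting those on the other side costs $\sum_jO((|\omega|+j)^{-2})=O(1/|\omega|)$. The term $2/z$ is also $O(1/|\omega|)$, and the terms with $j>n$ cost $O(|\omega|/n)$.

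Now $(1+\coth\frac z2)^{-1}=\frac{1-e^{-z}}2$ and $(1+\tanh\frac z2)^{-1}=\frac{1+e^{-z}}2$. Therefore

$$\hat h(\omega)=\frac{1-\operatorname{sgn}(\omega)\,e^{-1-i\omega}}2+O\Big(\frac1{|\omega|}+\frac{|\omega|}n\Big),\qquad1\le|\omega|\le n .$$

Moreover $|\hat h|\le1$ everywhere. For $|\omega|\ge4\pi n$ we have $|Z|\le1$, and so $|\hat h(\omega)|\le2n/|\omega|$.

By Plancherel's formula,

$$\int_0^1h(t)\,dt=\frac1{2\pi}\int_{\mathbb R}\hat h(\omega)\,\frac{e^{i\omega}-1}{i\omega}\,d\omega .$$

The regions $|\omega|\le1$ and $|\omega|\ge n$ contribute $O(1)$, and so does the error term above. Expand the remaining product. The oscillating terms integrate to $O(1)$, and the odd term in $1/\omega$ integrates to zero. Only $i/(2e|\omega|)$ remains. Hence

$$2(1-\gamma)(\mathsf{CK})_{00}=\int_0^1h(t)\,dt=\frac{i\log n}{2\pi e}+O(1).$$

This proves the first inequality for $\gamma$ close to one.

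*Third step: the second inequality in (15).* Let $n=\lfloor(4(1-\gamma))^{-1/10}\rfloor\ge2$ and $s_l=1/(2\pi il)$. Take $b_j=\sqrt n$ and $i\omega_j=n^5s_j$ for $1\le j\le n$, so that $\|J\|\le n^5$. Set

$$\mathsf K=\operatorname{diag}(1,n^5,\dots,n^5),\qquad\mathsf B=(I+J)^{-1}.$$

Since $1+\|J\|^2\le(1-\gamma^2)^{-1}$, we have $\|I-\mathsf B\|^2=\|J\|^2/(1+\|J\|^2)\le\gamma^2$. For imaginary $s$, (16) gives

$$G(s):=\big((I+J+s\mathsf K)^{-1}\big)_{00}=\frac1{1+s+Z(s)},\qquad Z(s)=\sum_{j=1}^n\frac n{1+n^5(s-s_j)} .$$

The matrix $\mathsf A=\mathsf{KB}$ is similar to $\mathsf K^{1/2}\mathsf B\mathsf K^{1/2}$, so its spectrum lies in the open right half-plane. The expansion of $\coth$ gives

$$\mathsf C^{-1}=\mathsf A(I-e^{-\mathsf A})^{-1}=I+\frac{\mathsf A}2+\sum_{l\ge1}\sum_\pm\mathsf A(\mathsf A\pm2\pi ilI)^{-1}.$$

Using $\mathsf A(\mathsf A+s^{-1}I)^{-1}=s\mathsf K(I+J+s\mathsf K)^{-1}$, we obtain

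$$2\big((I+\mathsf K)^{-1}\mathsf C^{-1}\big)_{00}=1+\frac{\mathsf B_{00}}2+\sum_{l\ge1}s_l\big(G(s_l)-G(-s_l)\big).\tag{17}$$

For all $l\ge1$ and $j\le n$, we have $|s_l+s_j|\ge1/(2\pi n)$. We distinguish two cases.

- If $l\le n$, then $\operatorname{Re}Z(s_l)\ge n$ and $Z(-s_l)=O(n^{-2})$. So $G(s_l)=O(1/n)$ and $G(-s_l)=1+O(1/l)$. The $l$-th term of (17) is $-s_l+O(l^{-2})$.
- If $l>n$, then $|s_l-s_j|\ge1/(4\pi n^2)$, and
$$|Z(s_l)-Z(-s_l)|\le\sum_{j=1}^n\frac{2n^6|s_l|}{n^{10}|s_l-s_j|\,|s_l+s_j|}=O(1/l).$$
The $l$-th term of (17) is then $O(l^{-2})$.

The right side of (17) is therefore $\frac{i\log n}{2\pi}+O(1)$. This proves the second inequality for $\gamma$ close to one. ∎
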